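# Estimating the VC-Dimension of Graphs with Respect to $k$-Connected Subgraphs: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which fixed $k$ the VC-dimension of the $k$-connected subgraphs of a graph can be approximated within a constant factor in polynomial time. Unless $\mathsf P=\mathsf{NP}$, the answer is exactly $k\le 2$. For $k=2$ we show that the VC-dimension lies between $\eta$ and $3\eta+2$, where $\eta$ is the largest number of internally disjoint ears of a $2$-connected subgraph, and that the factor $3$ is optimal. We also give a constant-factor approximation algorithm and a fixed-parameter algorithm for this case. For every fixed $k\ge3$, the VC-dimension is $\mathsf{W}[1]$-hard to compute and $\mathsf{NP}$-hard to approximate within $n^{1-\varepsilon}$, even for graphs of maximum degree at most $k+1$.

## 1. Introduction

The VC-dimension of a set system goes back to Vapnik and Chervonenkis [18]. It controls the number of examples needed to learn a member of the system and bounds the size of its $\varepsilon$-nets [10]. Kranakis et al. [12] studied it for the vertex sets of subgraphs of a prescribed type, and Munaro [14] took up the case of $k$-connected subgraphs.

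**Definition 1.** A set $A\subseteq V(G)$ is *shattered by $k$-connected subgraphs* if for every $B\subseteq A$ there is a $k$-connected subgraph $H$ of $G$ with $V(H)\cap A=B$. The largest size of such a set is $\mathrm{VC}_{k\text{-con}}(G)$. We put $\mathrm{VC}_{k\text{-con}}(G)=0$ if $G$ has no $k$-connected subgraph, and we write $\mathrm{VC}_{\mathrm{con}}$ for the case of connected subgraphs.

Graphs are finite and simple, and our terminology follows [19]. In particular, for $k\ge 2$ a $k$-connected graph has more than $k$ vertices.

Connected subgraphs are well understood. Let $\ell(G)$ be the largest number of leaves in a spanning tree of $G$.

**Theorem 2** (Kranakis et al. [12]). *Every connected graph $G$ satisfies $\ell(G)\le \mathrm{VC}_{\mathrm{con}}(G)\le\ell(G)+1$.*

Since $\ell(G)$ can be approximated within a factor $2$ [17], the value of $\mathrm{VC}_{\mathrm{con}}$ is easy to estimate. For $k\ge2$ and connected $G$, Munaro [14] proved that $\mathrm{VC}_{k\text{-con}}(G)\le\ell(G)-k+1$, and he derived a lower bound from Turán's theorem. He also showed that the following problem is $\mathsf{NP}$-complete, though solvable in linear time for bounded clique-width.

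> **Graph $\mathrm{VC}_{k\text{-con}}$ Dimension**
>
> *Instance:* A graph $G$ and a positive integer $s$.
>
> *Question:* Is some set of $s$ vertices shattered by $k$-connected subgraphs?

These bounds do not determine the order of magnitude of the VC-dimension. A wheel on $n$ vertices has $\ell=n-1$, but its $2$-connected subgraphs meet the rim in arcs, so $\mathrm{VC}_{2\text{-con}}\le4$. This suggests a question which does not appear to have been considered. *For which $k$ can $\mathrm{VC}_{k\text{-con}}$ be estimated efficiently, and what takes the place of the leaves of a spanning tree?*

### 1.1. Our results

The number $\ell(G)$ is also the largest number of outside neighbours of a connected subgraph (see [16, Corollary 3.9]). For $k=2$ we replace neighbours by ears. An *ear* of a subgraph $H$ is a path of length at least $2$ in $G$ which meets $H$ exactly in its two ends. Let $\eta(G)$ be the largest number of pairwise internally disjoint ears of a $2$-connected subgraph of $G$, with $\eta(G)=0$ for forests.

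In Section 2 we prove that $\eta\le \mathrm{VC}_{2\text{-con}}\le3\eta+2$. We also show that some order of the vertices makes every $2$-connected subgraph a union of at most $6\eta+3$ intervals. Sections 3 and 4 contain the algorithms for $k=2$. In Section 5 we show that, for $k\geq 3$, no such order need exist and the problem becomes hard even to approximate. In the table below, $k$ is fixed and the parameter is $s$.

| Family | Approximation | Parameterized complexity | Reference |
|---|---|---|---|
| $2$-connected | constant factor; no PTAS unless $\mathsf P=\mathsf{NP}$ | fixed-parameter tractable | Theorems 8 and 16, Proposition 15 |
| $k$-connected, $k\ge3$, $\Delta\le k+1$ | $\mathsf{NP}$-hard within $n^{1-\varepsilon}$ | $\mathsf W[1]$-hard | Theorem 18 |

The closest structural work we know is Ding's description of graphs without a large $K_{2,t}$-minor [5]. Graphs of bounded $\mathrm{VC}_{2\text{-con}}$ exclude such a minor, but the converse fails, since $\eta$ is unbounded on outerplanar graphs. Hardness results for the VC-dimension of arbitrary set systems were obtained in [6] for explicit lists and in [13] for circuits. The idea of simulating logical rules by degree constraints, which we use in Section 5, comes from the $\mathsf P$-completeness proofs of Anderson and Mayr [1] and of Kirousis, Serna and Spirakis [11]. Those proofs concern the existence of one subgraph, whereas we have to control all of them.

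## 2. Bounds on the VC-dimension

Until Section 5, "shattered" refers to $2$-connected subgraphs. We use three standard facts [19].

- **(F1)** Adding an ear preserves $2$-connectivity. The union of two $2$-connected graphs with at least two common vertices is $2$-connected.
- **(F2)** If $X$ is $2$-connected, $Y\subseteq V(X)$, $|Y|\ge2$ and $v\in V(X)\setminus Y$, then $X$ has a path through $v$ which meets $Y$ exactly in its two ends.
- **(F3)** A path with both ends in a block is contained in that block.

A set $A$ is *anchored* at a $2$-connected subgraph $H$ if $A\cap V(H)=\varnothing$ and every $a\in A$ lies on an ear $E_a$ of $H$ containing no other vertex of $A$. These ears may overlap.

**Lemma 3.** *Every anchored set is shattered. If $\mathrm{VC}_{2\text{-con}}(G)=d\ge3$, then some set $A$ of size $d-2$ is anchored at a block of $G-A$.*

*Proof.* If $A$ is anchored and $B\subseteq A$, then $H\cup\bigcup_{a\in B}E_a$ is $2$-connected by (F1) and meets $A$ in $B$.

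Now let $A^*$ be a shattered set of size $d$. Pick distinct $a_1,a_2\in A^*$ and put $A=A^*\setminus\{a_1,a_2\}$. Some $2$-connected block $H$ of $G-A$ contains $a_1$ and $a_2$. For $a\in A$, take a $2$-connected subgraph $X$ meeting $A^*$ in $\{a_1,a_2,a\}$. Applying (F2) with $Y=V(X)\cap V(H)$ gives $E_a$. ∎

To separate overlapping ears, we route them along a forest and add at most two thirds of them to $H$.

**Theorem 4.** *Every graph $G$ satisfies $\eta(G)\le \mathrm{VC}_{2\text{-con}}(G)\le3\eta(G)+2$.*

*Proof.* Choosing one inner vertex from each of $\eta(G)$ internally disjoint ears gives an anchored set. This proves the lower bound.

For the upper bound we may assume that the VC-dimension is at least $3$. Take $A$ and the block $H$ from Lemma 3, and let $K$ be the component of $G-A$ containing $H$. Choose a spanning forest of $K$ in which each tree contains exactly one vertex of $H$, its root.

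By (F3), all paths in $K$ from a given vertex to $H$ first meet $H$ in the same vertex. Hence the two neighbours of $a$ on $E_a$ lie in different trees. Call the tree paths from these neighbours to their roots the *legs* of $a$. Together with $a$, they form an ear $E'_a$ of $H$.

A vertex of $K-V(H)$ is *shared* if it lies on legs of two different elements of $A$. A shared vertex is *lowest* if none of its proper descendants is shared. Define a graph $\Gamma$ on $A$ as follows: for every lowest shared vertex, choose two elements whose legs pass through it, and join them. A leg contains at most one lowest shared vertex, so $\Delta(\Gamma)\le2$. Thus $\Gamma$ has an independent set $I$ with $|I|\ge|A|/3$.

The graph $H'=H\cup\bigcup_{a\in A\setminus I}E'_a$ is $2$-connected. It contains every lowest shared vertex together with its ancestors, and therefore every shared vertex. For each $a\in I$, the path $E'_a$ contains an ear of $H'$ through $a$. These ears have no shared inner vertices, so they are internally disjoint. Hence $\eta(G)\ge|A|/3$. ∎

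The lower bound is attained, and the factor $3$ cannot be lowered.

**Proposition 5.** *For every $N\ge1$ we have $\mathrm{VC}_{2\text{-con}}(K_{2,N+2})=\eta(K_{2,N+2})=N$, and there is a graph $G$ with $\mathrm{VC}_{2\text{-con}}(G)\ge3N$ and $\eta(G)\le N+3$.*

*Proof.* A $4$-cycle of $K_{2,N+2}$ has $N$ internally disjoint ears, and a shattered set has to miss a $4$-cycle. This gives the first assertion.

For the second, take a triangle $r_1r_2r_3$ and $N$ disjoint hexagons $c_1a_3c_2a_1c_3a_2$. In every hexagon, join $c_i$ to $r_i$ for $i=1,2,3$. The $3N$ vertices $a_i$ are anchored at the triangle.

Consider internally disjoint ears of a $2$-connected subgraph $H$. At most three have some $r_i$ as an inner vertex. Each of the others has all its inner vertices in one hexagon. We show that a hexagon $W$ accommodates at most one such ear.

If $H$ misses $W$, every such ear uses two of $c_1,c_2,c_3$ as inner vertices. Otherwise, since $H$ has minimum degree at least $2$, we may assume that it contains $c_1,a_3,c_2$. If $c_3\in V(H)$, then at most one vertex of $W$ lies outside $H$. If $c_3\notin V(H)$, then $c_3$ is an inner vertex of every such ear. ∎

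Our algorithm starts from the following decomposition.

**Theorem 6.** *Let $G$ be a $2$-connected graph other than a cycle. In polynomial time one can find, for some $t\ge1$, a $2$-connected subgraph with $t$ internally disjoint ears and a partition of $V(G)$ into at most $5t$ induced paths.*

*Proof.* Put $H_0=G$ and $R_0=\varnothing$. As long as $H_i$ has a proper $2$-connected induced subgraph containing $R_i$, let $H_{i+1}$ be one of largest order. It can be found among the blocks of the graphs $H_i-v$. Let $E_{i+1}$ be a shortest ear of $H_{i+1}$ in $H_i$, and obtain $R_{i+1}$ by adding its ends to $R_i$.

Since this ear is shortest, its inner vertices induce a path. By the maximality of $H_{i+1}$, they are all the vertices of $H_i$ outside $H_{i+1}$.

Suppose that the process stops at $H_t$. A shortest cycle of $G$ is a proper induced subgraph, so $t\ge1$ and $2\le|R_t|\le2t$. The paths $E_1,\dots,E_t$ are internally disjoint ears of $H_t$. It remains to partition $V(H_t)$ into at most $4t$ induced paths.

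Choose distinct $r_1,r_2\in R_t$, and let $Y$ be a shortest cycle of $H_t$ through both. If $P$ and $P'$ are its two $r_1$–$r_2$ paths, then $P-r_2$ and $P'-r_1$ are induced and partition $V(Y)$. While some $r\in R_t$ lies outside $Y$, add to $Y$ a shortest ear through $r$ in $H_t$. The inner vertices of this ear up to and including $r$ induce a path, and so do the remaining ones, if there are any. These shortest cycles and ears can be found by minimum-cost flow.

In the end $Y$ is $2$-connected, contains $R_t$, and is partitioned into at most $2|R_t|\le4t$ induced paths. Since the process stopped at $H_t$, we have $V(Y)=V(H_t)$. ∎

**Corollary 7.** *The vertices of every graph $G$ can be ordered, in polynomial time, so that the vertex set of each $2$-connected subgraph is a union of at most $6\eta(G)+3$ intervals.*

*Proof.* Suppose first that $G$ is $2$-connected. It has a partition into at most $5\eta(G)+2$ paths, by Theorem 6 or because it is a cycle. List these paths one after another. A $2$-connected subgraph $X$ meets each path in some maximal intervals, and the stretches between consecutive intervals are internally disjoint ears of $X$. So there are at most $6\eta(G)+2$ intervals in total.

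In general, choose a root in each component. Order each block, as above if it is $2$-connected, and remove from its list the vertex nearest to the root. Concatenate these lists and append the roots. A $2$-connected subgraph lies in one block, and the removed vertex costs at most one more interval. ∎

Conversely, unions of at most $m$ intervals cannot shatter $2m+1$ points. So the number of intervals needed in a best order has the same order of magnitude as the VC-dimension.

## 3. The approximation problem for $k=2$

The number $t$ in Theorem 6 need not be a good estimate. On the prism $C_m\square K_2$, the procedure may delete the two ends of a rung and stop with $t=2$, although $\eta\ge\lfloor m/2\rfloor$. The partition into induced paths, however, lets us find what was missed.

**Theorem 8.** *There is a polynomial-time algorithm which, given a graph $G$, finds a shattered set of size at least $\mathrm{VC}_{2\text{-con}}(G)/1300$.*

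We have not tried to optimize the constant. For the next two lemmas, fix a $2$-connected graph $G$ and a partition of $V(G)$ into $p$ induced paths. Let $Z$ be the set of their ends.

- A vertex $v\notin Z$ is *free* if some $2$-connected subgraph of $G-v$ contains $Z$.
- A *handle* of a vertex $v$ on a path $P$ of the partition is a path with both ends outside $P$, whose inner vertices lie on $P$ and include $v$.
- A set $A$ of free vertices is *spaced* if every $a\in A$ has a handle with no other inner vertex in $A$.

Let $h$ be the largest size of a spaced set. Since $P$ is induced, the inner vertices of a handle are consecutive on $P$. The condition on $a$ therefore depends only on its predecessor and successor in $A$ along $P$. So a largest spaced set can be found in polynomial time, by dynamic programming on each path separately.

**Lemma 9.** *Every anchored set has size at most $h+6p$.*

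*Proof.* Let $A$ be anchored at $H$, and put $H^+=H\cup\bigcup_{a\in A}E_a$. For each $z\in Z$ we mark at most two elements of $A$. If $z\in V(H^+)\setminus V(H)$, mark one $a$ with $z\in V(E_a)$. If $z\notin V(H^+)$, choose by (F2) an ear $F_z$ of $H^+$ through $z$. For each end of $F_z$ outside $H$, mark one $a$ such that $E_a$ contains this end.

Let $A_0$ be the set of unmarked elements, so that $|A_0|\ge|A|-4p$. Let $H'$ be the union of $H$, the ears of the marked elements and the paths $F_z$. This graph is $2$-connected, contains $Z$ and avoids $A_0$. Thus every vertex of $A_0$ is free.

Suppose that $a\in A_0$ is neither the first nor the last vertex of $A_0$ on its path $P$. Let $I$ be the vertex set of the component of $P-(A_0\setminus\{a\})$ containing $a$. The $2$-connected graph $X=H'\cup E_a$ has at least two vertices outside $I$, namely the ends of $P$. By (F2), it contains a path through $a$ with inner vertices in $I$ and ends outside $I$.

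The only neighbours of $I$ on $P$ belong to $A_0\setminus\{a\}$, which $X$ avoids. So this path is a handle of $a$ containing no other vertex of $A_0$. Deleting the first and last vertex of $A_0$ on each path therefore leaves a spaced set. ∎

The converse is the main step. We build a $2$-connected subgraph containing the ends of many handles, while spending only about half of the corresponding vertices.

**Lemma 10.** *An anchored set of size at least $\frac{2}{27}h-18p$ can be found in polynomial time.*

*Proof.* Take a largest spaced set and fix a suitable handle for each of its elements. Colour the paths of the partition independently, red with probability $1/3$ and blue otherwise. Let $A_1$ consist of the elements on red paths whose handles have both ends on blue paths. Each element belongs to $A_1$ with probability at least $\frac13(\frac23)^2$. By the method of conditional expectations, we find a colouring with $|A_1|\ge\frac4{27}h$.

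We may assume that $A_1\ne\varnothing$. The handle of each $a\in A_1$ has two blue ends and contains no other vertex of $A_1$. We grow a set $B\subseteq A_1$, initially empty, until all blue vertices lie in a $2$-connected subgraph $H$ of
$$G_B=G-(A_1\setminus B).$$
The handle of each $a\in A_1\setminus B$ then contains an ear of $H$ through $a$, so $A_1\setminus B$ is anchored. It suffices to achieve this with $|B|\le|A_1|/2+18p$.

**Claim 11.** *Let $G'$ be $G$, or $G-v$ for some $v\notin A_1\setminus B$. Let $W_1,\dots,W_r$, with $r\ge2$, be disjoint nonempty subsets of $V(G')$ which avoid $A_1\setminus B$ and together contain all blue vertices of $G'$. Then $G'$ has a path between two different sets $W_i$, with no inner vertex in any $W_i$ and with at most two vertices in $A_1\setminus B$.*

The graph $G'$ is connected. Choose a path between two different sets with as few vertices in $A_1\setminus B$ as possible. By passing to a subpath, we may assume that it has no inner vertex in any $W_i$.

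Suppose that it has at least three vertices in $A_1\setminus B$, and let $a$ be one of them other than the first and the last. One half of the handle of $a$ lies in $G'$, and it leads from $a$ to some $W_j$. One end of our path lies outside $W_j$. Go from that end to $a$ and continue along the half-handle. This walk joins two different sets and uses fewer vertices of $A_1\setminus B$, a contradiction. □

Start with the forest $T$ formed by the blue paths. While $T$ is disconnected, apply Claim 11 to its components, add the resulting path to $T$, and add its vertices in $A_1$ to $B$. After at most $p-1$ steps, $T$ is a tree and $|B|\le2(p-1)$.

The edges of $T$ are partitioned into $\sigma\le4p$ paths whose inner vertices have degree $2$ in $T$. We call them *segments*. The bound holds because there are at most $p$ segments initially, and each step adds one and splits at most two. Put $A_2=A_1\setminus V(T)$.

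**Claim 12.** *For every $a\in A_2$, the tree $T$ lies in a $2$-connected block of $G-a$.*

Since $a$ is free, such a block contains $Z$. By (F3), it contains the blue paths, and then each of the added paths in turn. □

For each $a\in A_2$, follow one half of its handle until it first meets $T$. Call the vertex reached the *foot* of $a$. For a segment $Q$, let $A_Q$ be the set of elements whose foot is an inner vertex of $Q$. The sets $A_Q$ are pairwise disjoint.

**Claim 13.** *For every segment $Q=v_0\dots v_m$ one can find $B_Q\subseteq A_2$ with $|B_Q|\le|A_Q|/2+2$, such that no inner vertex of $Q$ separates $v_0$ from $v_m$ in $G-(A_2\setminus B_Q)$.*

We may assume that $m\ge2$. We use a form of the usual residual digraph $D$ on $V(G)$. It has the arcs $(v_i,v_{i-1})$ for $1\le i\le m$. For every ordered pair $(x,y)$ with $xy\in E(G)\setminus E(Q)$, it also has an arc from $x$ to $y$, except that this arc is redirected to $v_{i-1}$ when $y=v_i$ with $0<i<m$. For every $C\subseteq A_2$, the following holds.

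> $(*)$ The vertex $v_m$ is reachable from $v_0$ in $D-C$ if and only if no inner vertex of $Q$ separates $v_0$ from $v_m$ in $G-C$.

If $v_i$ separates them, then no arc of $D-C$ leaves the component of $G-C-v_i$ containing $v_0$. Conversely, suppose that the set $Y$ of vertices reachable from $v_0$ misses $v_m$. Then $Y\cap V(Q)=\{v_0,\dots,v_j\}$ for some $j$. We have $j\le m-2$, since the only arc entering $v_{m-1}$ comes from $v_m$. Every edge of $G-C$ leaving $Y$ ends in $v_{j+1}$, so this vertex separates $v_0$ from $v_m$. This proves $(*)$.

Let $\lambda(x)$ be the least number of vertices of $A_2$ on a directed path from $v_0$ to $x$, counting $x$ itself. Put $L=\lambda(v_m)$, which is finite by $(*)$ because $G$ is $2$-connected. Let $B_Q$ consist of the $L$ vertices of $A_2$ on an optimal path to $v_m$. By $(*)$, it only remains to bound $L$.

Along an arc, $\lambda$ increases by at most one, and only on entering $A_2$. Hence, for $1\le j\le L$, the layer $\{a\in A_2:\lambda(a)=j\}$ meets every directed $v_0$–$v_m$ path. By Claim 12 and $(*)$, no single element of $A_2$ does so. Each layer therefore has at least two elements.

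Now let $a\in A_2\setminus A_Q$. Going to its foot and continuing in $T$, we reach $v_0$ or $v_m$ without using an inner vertex of $Q$ or another vertex of $A_2$. This path can be traversed in both directions in $D$. In the first case $\lambda(a)=1$, and in the second $\lambda(a)\ge L$. So the layers $2,\dots,L-1$ lie in $A_Q$, and $2(L-2)\le|A_Q|$. □

Add all the sets $B_Q$ to $B$. This adds at most $|A_2|/2+2\sigma$ vertices. Two consecutive edges of a segment now lie in the same block of $G_B$, since otherwise their common vertex would separate the ends of the segment. Hence $E(T)$ meets at most $\sigma$ blocks.

Suppose that it meets more than one. Then some vertex $v$ is incident with edges of $T$ in different blocks, so at least two components of $G_B-v$ meet $T-v$. By Claim 11, adding at most two vertices to $B$ joins two of these components. Each of the two contains a neighbour of $v$ in $T$. Thus two edges of $T$ from different blocks now lie on a common cycle, and the number of blocks meeting $E(T)$ decreases.

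After at most $\sigma-1$ such steps, $T$ lies in one block of $G_B$. If this block is a single edge, add one element of $A_1$ to $B$; its handle closes a cycle with that edge. We now have the required subgraph $H$, and
$$|B|\le2(p-1)+\tfrac12|A_2|+2\sigma+2(\sigma-1)+1\le\tfrac12|A_1|+18p.$$
The construction of $B$ uses only computations of blocks and shortest paths. ∎

*Proof of Theorem 8.* Let $d=\mathrm{VC}_{2\text{-con}}(G)$. A single vertex is shattered exactly when it lies on some cycle but not on every cycle. We record such a vertex if there is one, which suffices when $d\le2$. We then apply Theorem 6 and Lemma 10 to every $2$-connected block other than a cycle, taking one inner vertex from each ear found by Theorem 6. We return the largest set obtained. Let $M$ be its size.

Suppose that $d\ge3$. The anchored set of Lemma 3 lies, together with its anchor and ears, in one of these blocks. For that block we have $M\ge t\ge1$, $p\le5t$ and $M\ge\frac2{27}h-18p$. Lemma 9 gives
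$$d\le h+6p+2\le\tfrac{27}{2}\cdot 91M+30M+2M<1300M.\qquad∎$$

For $3$-connected graphs, Lemma 10 shows that only pieces of wheels can prevent a linear VC-dimension. Call $v$ a *rim vertex* if it has exactly three neighbours $x,y,c$, where $x$ and $y$ have degree $3$ and are adjacent to $c$.

**Corollary 14.** *If a $3$-connected graph $G$ has $r$ vertices which are not rim vertices, then $\mathrm{VC}_{2\text{-con}}(G)\ge r/2500$.*

*Proof.* Let $d=\mathrm{VC}_{2\text{-con}}(G)$ and take the partition of Theorem 6, so that $p\le5d$. Every vertex outside $Z$ is free.

Let $v$ be a non-rim vertex at distance at least $2$ from both ends of its path $P$, and let $x,y$ be its neighbours on $P$. Each of $x,v,y$ has a neighbour outside $P$. Together they have at least two, since $v$ is not a rim vertex. So $v$ has a handle with inner vertices among $x,v,y$.

Taking every second such vertex on each path shows that $h\ge(r-4p)/2$. By Lemma 10, $r\le27(d+18p)+4p\le2500d$. ∎

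The constant in Theorem 8 cannot be brought arbitrarily close to $1$.

**Proposition 15.** *Unless $\mathsf P=\mathsf{NP}$, there is no polynomial-time approximation scheme for $\mathrm{VC}_{2\text{-con}}$.*

*Proof.* Let $F$ be a connected graph on at least three vertices, and obtain $G$ by adding a universal vertex $u$. Any $\ell(F)-1$ leaves of a maximum leaf spanning tree of $F$ are anchored at the rest of $G$. On the other hand, deleting $u$ from a $2$-connected subgraph of $G$ leaves a connected subgraph of $F$. By Theorem 2,
$$\ell(F)-1\le \mathrm{VC}_{2\text{-con}}(G)\le\ell(F)+2.$$
It is $\mathsf{NP}$-hard to approximate $\ell(F)$ within some constant factor greater than $1$ [9]. The additive error does not matter, since values of $\ell(F)$ below any fixed bound can be computed in polynomial time. ∎

## 4. The decision problem for $k=2$

Here we use an excluded minor, as Fellows and Langston [8] did for the maximum leaf problem.

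**Theorem 16.** *Graph $\mathrm{VC}_{2\text{-con}}$ Dimension can be decided in time $f(s)\,(|V(G)|+|E(G)|)$, for a computable function $f$.*

*Proof.* Suppose that $G$ has a $K_{2,s+2}$-minor. Then there are disjoint trees $T_1,T_2$ joined by $s+2$ internally disjoint paths of length at least $2$, whose inner vertices lie outside both trees. Two of these paths, together with a path in each tree, form a cycle $H$. Each of the other $s$ paths extends within $T_1$ and $T_2$ to an ear of $H$. Choosing one inner vertex from each of these $s$ paths gives an anchored set, so the answer is yes.

Graphs excluding a fixed planar minor have tree-width bounded by a computable function of that minor [15]. So there is a computable $w(s)$ such that the answer is yes whenever the tree-width exceeds $w(s)$. Bodlaender's linear-time algorithm [2] either reports this case or finds a tree-decomposition of width at most $w(s)$.

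The existence of a shattered set of size $s$ is expressible in monadic second-order logic [14]. By Courcelle's theorem [4], it can be decided in linear time on such a decomposition. ∎

## 5. Higher connectivity

A *rule system* consists of a finite set $U$, an element $o\in U$, and a list $\Sigma$ of *rules* $(w;R)$, where $w\in U$, $R\subseteq U$ and $|R|\in\{1,2\}$. We call $w$ the *head* of the rule. A set $S\subseteq U$ is *feasible* if $o\in S$ and $S\cap R\ne\varnothing$ for every rule $(w;R)$ with $w\in S$.

For $k\ge3$, every such family can be realized exactly. Exactness matters, because unintended subgraphs could shatter vertices inside the gadgets.

**Theorem 17.** *Fix $k\ge3$. Given a rule system, one can construct in polynomial time a graph $G$ with $O(|U|+|\Sigma|)$ vertices and $\Delta(G)\le k+1$, together with a partition of $V(G)$ into nonempty sets $V_w$, $w\in U$, such that the vertex sets of the $k$-connected subgraphs of $G$ are exactly the sets $V_S=\bigcup_{w\in S}V_w$ with $S$ feasible. In particular, $\mathrm{VC}_{k\text{-con}}(G)$ equals the VC-dimension of the family of feasible sets.*

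*Proof.* Add $k$ copies of the rule $(w;\{o\})$ for every $w\in U$. This does not change the feasible sets.

On $V_w$ place a copy of $K_{k-1}\square C_{m_w}$, with $m_w$ even. It has $k-1$ *rows*, which are cycles, and $m_w$ *columns*, which are cliques. The even columns are called *plain*. Each rule with head $w$ receives its own odd column of $V_w$. In every other odd column, the vertex in row $1$ is a *port*.

For each rule $(w;R)$, let $x$ and $y$ be the vertices in rows $1$ and $2$ of its column. We call them *sockets*, and we make three changes:

- delete the edge $xy$;
- join $y$ to a port in $V_o$;
- join $x$ to a port in $V_u$, for each $u\in R$.

The numbers $m_w$ are chosen so that every port is used exactly once. Each rule accounts for at most four odd columns, which gives the bound on the order of $G$. Each $V_w$ has at least $k$ plain columns.

Call the vertices in row $1$ of the odd columns *special*. They have degree at most $k+1$, and all other vertices have degree exactly $k$.

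Let $X$ be a $k$-connected subgraph. It has minimum degree at least $k$, so it contains all neighbours of each of its non-special vertices. The non-special vertices of $V_w$ induce a connected graph and dominate $V_w$. Hence $X$ contains all of $V_w$ as soon as it contains one of them.

A special vertex of $V_w$ is incident with at most two added edges, and its other edges lead to non-special vertices of $V_w$. Since $k\ge3$, the same conclusion holds if $X$ contains a special vertex of $V_w$. Thus $V(X)=V_S$ for some nonempty $S$.

Consider a rule $(w;R)$ with $w\in S$. Each of its sockets has only $k-1$ original edges left, so $X$ uses an added edge at each of them. This gives $o\in S$ and $S\cap R\ne\varnothing$. Hence $S$ is feasible.

Conversely, let $S$ be feasible and let $W\subseteq V_S$ have at most $k-1$ vertices. We show that $G[V_S]-W$ is connected. Fix $w\in S$ and a plain column of $V_w$ which misses $W$. Let $v\in V_w\setminus W$ be a non-socket.

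If the row of $v$ contains at most one vertex of $W$, then $v$ reaches the fixed column along that row. Otherwise, the remaining $k-2$ rows contain at most $k-3$ vertices of $W$, so one of them misses $W$. The vertex $v$ has a neighbour in that row and reaches the fixed column through it. Thus all non-sockets of $V_w\setminus W$ lie in one component $K_w$ of $G[V_S]-W$.

For $w\ne o$, every rule with head $w$ gives a path of length $2$ from the next plain column, through its socket $y$, to a port in $V_o$. There are at least $k$ such paths, and they are disjoint. One of them misses $W$, so $K_w=K_o$.

Finally, since $S$ is feasible, each socket in $V_S$ has at least $k$ non-socket neighbours in $V_S$. One of these lies outside $W$. So $G[V_S]-W$ is connected, and $G[V_S]$ is $k$-connected.

A shattered set contains at most one vertex of each $V_w$, which gives the last assertion. ∎

**Theorem 18.** *Fix $k\ge3$. The following hold even for graphs of maximum degree at most $k+1$, where $n$ is the order of the graph.*

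1. *Graph $\mathrm{VC}_{k\text{-con}}$ Dimension is $\mathsf W[1]$-hard with parameter $s$. Under the Exponential Time Hypothesis, it cannot be decided in time $f(s)\,n^{o(s)}$ for any computable $f$.*
2. *For every $\varepsilon>0$, it is $\mathsf{NP}$-hard to approximate $\mathrm{VC}_{k\text{-con}}$ within a factor $n^{1-\varepsilon}$.*

*Proof.* Let $F$ be a graph with $N$ vertices and independence number $\alpha$. Take $U=V(F)\cup\{o\}$, with a rule $(o;\{u,v\})$ for every edge $uv$. The complements of the feasible sets are exactly the independent sets of $F$. Complementing all members of a set system does not change its VC-dimension. So Theorem 17 gives a graph with $\mathrm{VC}_{k\text{-con}}=\alpha$. Both assertions of part 1 hold for Independent Set [7, 3], and this reduction preserves the parameter.

For part 2, add an element $z_{uv}$ for every ordered pair $(u,v)\in V(F)^2$, with the rules $(u;\{z_{uv}\})$ and $(v;\{z_{uv}\})$. The complements of the feasible sets are now the sets $I\cup J$, where $I$ is independent in $F$ and $J\subseteq\{z_{uv}:u,v\in I\}$.

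For independent $I$, the set $\{z_{uv}:u,v\in I\}$ is shattered. Every shattered set is disjoint from some feasible set, and so lies in some $I\cup J$. Theorem 17 therefore gives a graph $G$ with $n=O(N^2)$ vertices and
$$\alpha^2\le \mathrm{VC}_{k\text{-con}}(G)\le\alpha^2+\alpha.$$

Zuckerman [20] proved that, for every $0<\delta<1/2$, it is $\mathsf{NP}$-hard to distinguish $\alpha\le N^\delta$ from $\alpha\ge N^{1-\delta}$. The corresponding VC-dimensions differ by a factor of at least $N^{2-4\delta}/2=\Omega(n^{1-2\delta})$. It remains to choose $\delta<\varepsilon/2$. ∎

The degree bound cannot be lowered. If $\Delta(G)\le k$, then every $k$-connected subgraph is a component of $G$, so the VC-dimension is at most $1$.

Corollary 7 also fails for $k\ge3$, and this needs no complexity assumption.

**Proposition 19.** *For every fixed $k\ge3$ there are graphs $G$ of arbitrarily large order $n$ with $\mathrm{VC}_{k\text{-con}}(G)\le3$, such that in every order of $V(G)$ some $k$-connected subgraph needs $\Omega(n^{1/5})$ intervals.*

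*Proof.* Let $U$ consist of $o$ and the points of a projective plane of order $q$. Take a rule $(w;\{u,v\})$ for all distinct collinear points $u,v,w$. Theorem 17 gives a graph with $n=O(q^5)$ vertices. The complements of the feasible sets are the empty set, the single points, the lines and the whole plane.

If four points were shattered, every three of them would be cut out by a line. All four would then be collinear, and no line could cut out exactly three. So the VC-dimension is at most $3$.

Given an order of $V(G)$, pick one vertex of $V_w$ for each point $w$. This orders the $q^2+q+1$ points. For each of the $q^2+q$ consecutive pairs, there are $2q$ lines containing exactly one point of the pair. By averaging, some line separates more than $2q-1$ consecutive pairs. The $k$-connected subgraph corresponding to its complement needs at least $q$ intervals. ∎

## 6. Conclusion

Up to a factor $3$ and an additive constant, disjoint ears do for $2$-connected subgraphs what leaves do for connected ones. The VC-dimension in this case is approximable within a constant factor and is fixed-parameter tractable. From $k=3$ on, the $k$-connected subgraphs can encode arbitrary rule systems, and under standard assumptions both algorithmic properties are lost.

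Two quantitative questions remain for $k=2$. The ratio in Theorem 8 is presumably far from the best possible. Also, our proof of Theorem 16 gives a very large function $f$, and we do not know whether $f(s)=2^{O(s)}$ can be achieved. For $3\le k\le5$, our constructions need not be planar, so approximability on planar graphs remains open.
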